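# Auditing Conjunctions for Subgroup Fairness Is NP-Hard under Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu, Huang and Juba showed that Gaussian features allow a classifier to be audited over homogeneous halfspace subgroups to any fixed accuracy. They asked whether conjunctions, the more natural subgroups, admit stronger guarantees. We show that under correlated Gaussian features conjunctions admit no polynomial-time approximation scheme unless NP ⊆ BPP. For an absolute constant $\epsilon>0$, it is NP-hard under randomized reductions to tell whether some conjunction has unfairness at least $\gamma+\epsilon$ or every convex subgroup has unfairness at most $\gamma-\epsilon$. This holds even if the auditor knows the covariance and has the code of the classifier. It follows that proper agnostic learning of intersections of halfspaces under the standard Gaussian is NP-hard at a fixed accuracy, although improper learning takes quasi-polynomial time. The main tool is a new PCP theorem in which the verifier reads one uniformly random constant-dimensional face of a Hamming graph.

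## 1 INTRODUCTION

A classifier can treat each protected group fairly and still discriminate against people who belong to several at once. Kearns et al. [2] formalized the search for such a subgroup, called *auditing*. They showed that without assumptions on the data it is as hard as weak agnostic learning. Hsu, Huang and Juba [1] proposed to avoid this barrier by assuming well-behaved features, and gave a polynomial-time approximation scheme (PTAS) for homogeneous halfspace subgroups under Gaussian data. They closed by asking for stronger guarantees for conjunctions on distribution families of this kind. We prove that for the family of Gaussian distributions, conjunctions are much harder than halfspaces.

### 1.1 Background and Motivation

Methods that enforce subgroup fairness or multicalibration call an auditor as a subroutine [2, 3]. The subgroups that motivate these methods are conjunctions. For numerical attributes, a conjunction imposes a range on each attribute.

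**Example 1.1.** A lender may approve older applicants at the overall rate, and likewise applicants with low income. It may still reject nearly everyone with "age at least 55 and income at most 30,000." An audit should find this description. It cannot assume that age and income are independent.

Known results give some reason for optimism. Halfspaces have a proper agnostic learner under Gaussian data that runs in polynomial time for each fixed accuracy [4, 5]. Conjunctions over $d$ Gaussian features are intersections of $2d$ halfspaces, so they can be agnostically learned to any fixed accuracy in time $d^{O(\log d)}$ [6]. That learner, however, outputs a polynomial threshold function. An auditor must determine whether a *conjunction* is harmed. The best proper learner for intersections of $k$ halfspaces, due to Tikhonov and Vasilyan [5], takes time $d^{O(\log k)}+2^{\tilde O(k^2)}$ at fixed accuracy.

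### 1.2 Challenges of Proving Hardness under Gaussian Data

Distribution-free reductions such as [11] place probability mass exactly where their constraints are. A Gaussian leaves little freedom to do so. To test a constraint, several features must be near their thresholds simultaneously. To get a constant gap, these coincidences must have constant total probability. Intuitively, this forces features that share a constraint to be highly correlated, while most pairs of features must be far apart. The constraint graph must therefore embed well in Euclidean space. Standard probabilistically checkable proofs (PCPs) are built on expanders, which do not embed well.

Hamming graphs have the right geometry, but they expand poorly. A prover who gives up a small fraction of the directions splits the graph into polynomially many pieces and can answer independently on each. We need a PCP that remains sound against such a prover.

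### 1.3 Our Contribution

Our main result, Theorem 5.1, is that auditing conjunctions under Gaussian data is NP-hard at a constant additive accuracy. The unfair instances have an unfair conjunction, while the fair instances are fair to all convex sets. This has three consequences unless NP ⊆ BPP.

- No class of subgroups between conjunctions and convex sets has an auditing PTAS, even if the auditor need not exhibit a subgroup (Corollary 5.2).
- For an absolute $\kappa>0$ and every small constant $\gamma$, no polynomial-time auditor for conjunctions distinguishes unfairness $\gamma$ from unfairness below $\gamma^{1+\kappa}$ (Corollary 5.3).
- Intersections of $k$ halfspaces cannot be properly agnostically learned under $\mathcal N(0,I_d)$ in time $\mathrm{poly}(d,k)$ at a fixed accuracy, even if the learner may output more than $k$ halfspaces (Corollary 5.4).

Under the randomized Exponential Time Hypothesis (ETH), the last task needs time $2^{k^{\Omega(1)}}$. So the exponential term in [5] is necessary up to the power of $k$.

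Our second contribution is a PCP theorem on the Hamming graph (Theorem 4.1), which may be of independent interest.

**Remark 1.2.** The results for conjunctions use strongly correlated features. They do not apply to axis-aligned conjunctions under $\mathcal N(0,I)$. The result for intersections of halfspaces does hold under $\mathcal N(0,I)$.

Section 2 gives definitions. Section 3 reduces constraint systems on Hamming graphs to auditing, and Section 4 proves that these systems are hard. Section 5 derives the consequences, and Section 6 lists open problems.

### 1.4 Related Work

The closest lower bounds for Gaussian auditing are those of [1] and of Huang and Juba [8], which build on [7]. They assume subexponential hardness of Learning With Errors and apply to auditors that see only samples. They also need an accuracy that tends to zero with $d$. Diakonikolas et al. [9] rule out $\mathrm{poly}(d/\epsilon)$-time proper learning of a halfspace with queries under the Small-Set Expansion Hypothesis. For intersections of $k$ halfspaces, statistical query lower bounds of roughly $d^{\log k}$ are known [10]. We know of no earlier NP-hardness result for these Gaussian problems at constant accuracy. Agarwal et al. [12] studied unique games on the hypercube and gave integrality gaps.

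We use several established ideas:

- axis-parallel low-degree tests [13] and proof composition [14];
- the near-transitivity argument of Raz and Safra [15];
- certificates that a polynomial vanishes on a grid [16];
- assignment testers [17, 18] and degree reduction by expanders [19].

Building a Gaussian polytope from many rarely violated facets goes back to Nazarov [20].

## 2 PRELIMINARIES

A *conjunction* in $\mathbb R^d$ is a product of $d$ intervals, possibly unbounded.

**Definition 2.1 (Statistical Parity Subgroup Fairness [2]).** The unfairness of $c:\mathbb R^d\to\{\pm1\}$ on a subgroup $g\subseteq\mathbb R^d$ is
$$\mathrm{unf}(c,g)=\Pr[g]\,\big|\Pr[c=1]-\Pr[c=1\mid g]\big|=\tfrac12\big|\mathbb E[c\mathbf 1_g]-\mathbb E[c]\Pr[g]\big|.$$

**Definition 2.2 (Auditing).** A *$(\gamma,\gamma')$-auditor* for a class $\mathcal G$ distinguishes $\sup_{g\in\mathcal G}\mathrm{unf}(c,g)\ge\gamma$ from $\sup_{g\in\mathcal G}\mathrm{unf}(c,g)<\gamma'$ with probability at least $2/3$.

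This is the non-constructive auditing of [1]. Our features have law $\mathcal N(0,\Sigma)$. The auditor receives the rational positive definite matrix $\Sigma$ and a program of size and running time $\mathrm{poly}(d)$ for $c$. It can simulate samples and queries, so our lower bounds cover those models too. Our classifiers only compare linear forms with thresholds, so polynomially many bits of precision suffice for all sampling.

The *Hamming graph* has vertex set $[q]^M$, with an edge in direction $i$ between vertices that differ only in coordinate $i$. A *$K$-face* is a set $\varphi=\varphi_1\times\dots\times\varphi_M$ in which $K$ factors have two elements and the others have one.

**Definition 2.3 (Hamming System).** A *$(K,B)$-Hamming system* on $[q]^M$ places $B$ Boolean variables on each vertex and each edge. Each $K$-face has one constraint, an arbitrary predicate that reads the variables on its vertices and edges. The *gap* is the least fraction of constraints violated by an assignment.

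**Fact 2.4 (Prékopa [21]).** If $g\subseteq\mathbb R\times\mathbb R^n$ is convex, the standard Gaussian measure of $\{z:(x,z)\in g\}$ is a log-concave function of $x$.

**Fact 2.5 (Assignment Testers [17, 18]).** For every $\delta>0$ there are $\delta'>0$ and a polynomial-time algorithm with the following guarantee. Given a Boolean circuit, it outputs constraints of constant arity on the input bits and some auxiliary bits. Every accepted input extends to satisfy all constraints. If an input has relative distance at least $\delta$ from every accepted input, each extension violates at least a $\delta'$ fraction.

**Fact 2.6 (Edge Isoperimetry).** Suppose a coloring $\chi$ of $[q]^b$ makes an $\epsilon$ fraction of the edges bichromatic. For uniform $y$, the entropy of $\chi(y)$ is at most $\epsilon\log(q^b)$.

*Proof.* Independence of the coordinates gives
$$H(\chi)=\sum_iI(\chi;y_i\mid y_{<i})\le\sum_iH(\chi\mid y_{-i}).$$
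On a line, a color of frequency $p\ge1/q$ has $\log(1/p)\le\frac{1-p}{1-1/q}\log q$ by convexity. Summed over the colors, $\frac{p(1-p)}{1-1/q}$ is the fraction of bichromatic edges on that line. ∎

## 3 FROM HAMMING SYSTEMS TO AUDITING

**Theorem 3.1 (Main Reduction).** Fix $K,B\ge1$ and $\eta\in(0,1)$. There are $\epsilon_0\in(0,0.01)$ and a randomized algorithm with the following guarantee. Its input is a $(K,B)$-Hamming system on $[q]^M$, with $2\le q\le M^{1/3}$ and $M$ large. In time $2^{O(M\log M)}$ it outputs $\Sigma$, a classifier $c$, and a number $a\in[0.45,0.55]$. With probability at least $0.99$, we have $|\mathbb E c|=O(1/M)$ under $\mathcal N(0,\Sigma)$, and:

1. if the gap is $0$, some conjunction $g$ has $\mathbb E[c\mathbf 1_g]\ge a+\epsilon_0$;
2. if the gap is at least $\eta$, every convex $g$ has $|\mathbb E[c\mathbf 1_g]|\le a-\epsilon_0$.

The proof comes at the end of the section. We first give the vertices Gaussian scores so that, with constant probability, the highest scores are those of a random $K$-face.

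### 3.1 Sampling a Face with a Gaussian

Let $\lambda>0$ be a small constant, fixed later. In this subsection, implied constants depend only on $K$ and $B$. Choose a rational $L\ge1$ such that
$$\beta=\frac{e^{-L^2/4}}{2\sqrt\pi L}\qquad\text{satisfies}\qquad \lambda/2\le qM\beta\le\lambda .$$
Then $L^2=(4+o(1))\ln(qM)$. Put $\tau=\lceil\sqrt M\rceil L$, $t=\tau^2+ML^2$ and $\mu=e^{-t/2}/\tau$.

Take independent standard Gaussians $z_0$, $z_{i,a}$ for $i\in[M]$ and $a\in[q]$, and $\xi_j$ for each variable $j$ of the system. The *score* of a vertex $v$ is
$$S_v=\tau z_0+L\sum_{i=1}^Mz_{i,v_i}-t .$$
Let $\omega(j)$ be the vertex or edge carrying $j$, and let $S_j$ be the average score of its vertices. Call $j$ *quiet* if $S_j+|\xi_j|\le-2$. For a face $\omega$, let $A_\omega$ be the event that $|S_v|\le1$ for all $v\in\omega$.

**Lemma 3.2.** For every $K$-face $\varphi$:

1. $\Pr[\text{some variable is not quiet}]=O(q^M\mu)$;
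2. $\Pr[A_\varphi]=\Omega(\mu\beta^K)$;
3. $\Pr[\text{some variable not read by }\varphi\text{ is not quiet}\mid A_\varphi]=O(\lambda)+o(1)$.

*Proof.* Let $Z=\sum_ve^{S_v}$ and $Z_\varphi=\sum_{v\in\varphi}e^{S_v}$. Given $z$, Markov's inequality applied to $e^{2|\xi_j|}$ shows that $j$ fails to be quiet with probability $O(e^{2S_j})$. If $\omega(j)=\{u,v\}$, possibly with $u=v$, then $e^{2S_j}=e^{S_u}e^{S_v}$. So given $z$, the failures in parts 1 and 3 have probability $O(\min(1,Z^2))$ and $O(\min(1,Z^2-Z_\varphi^2))$, respectively.

Fix a vertex $v$. Let $\mathbb E_v$ denote expectation after shifting the mean of $z_0$ to $\tau$ and the mean of each $z_{i,v_i}$ to $L$. For nonnegative $F$,
$$\mathbb E[e^{S_v}F]=e^{-t/2}\,\mathbb E_v[F].\tag{1}$$
Put $y_{i,a}=L(z_{i,v_i}-z_{i,a})$, so that $S_u=S_v-\sum_iy_{i,u_i}$. Under the shifted law:

- given all $z_{i,a}$, the score $S_v$ is normal with variance $\tau^2$ and mean $L\sum_i(z_{i,v_i}-L)$;
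- for $a\ne v_i$, the variable $y_{i,a}$ has law $\mathcal N(L^2,2L^2)$, whose density is $\beta\exp(y/2-y^2/(4L^2))$.

*Part 1.* Write $\min(1,Z^2)=\sum_ve^{S_v}e^{-|\ln Z|}$. Now $\ln Z$ is $S_v$ plus a function of the $z_{i,a}$, so its density is at most $1/\tau$. By (1), each summand has expectation $O(\mu)$.

*Part 2.* Take $v\in\varphi$. Write $\varphi_i=\{v_i,a_i\}$ for $i$ in a set $I$ of size $K$, and put $y_i=y_{i,a_i}$. Then
$$\{|S_v|\le\tfrac12,\ |y_i|\le\tfrac1{2K}\ \forall i\in I\}\subseteq A_\varphi\subseteq\{|S_v|\le1,\ |y_i|\le2\ \forall i\in I\}.\tag{2}$$
Under the shifted law the $y_i$ are independent, with density $\Theta(\beta)$ on $[-2,2]$. Given values in this range, $S_v$ is normal with mean $O(L^2)=o(\tau)$ and variance in $[\tau^2,2\tau^2]$. The claim follows from (1) and the first inclusion in (2).

*Part 3.* Let $Y=\sum_i\sum_{a\notin\varphi_i}e^{-y_{i,a}}$. Both $Z$ and $Z_\varphi$ factor over the coordinates, and $y_{i,v_i}=0$. Hence $Z/Z_\varphi\le e^Y$. On $A_\varphi$ we have $Z_\varphi\le e2^K$, so $\min(1,Z^2-Z_\varphi^2)=O(\min(1,Y))$. By (1), (2) and part 2, it suffices to bound $\mathbb E_v[\min(1,Y)]$ given any values $y_i\in[-2,2]$.

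For $i\notin I$ and $a\ne v_i$,
$$\mathbb E_v\min(1,e^{-y_{i,a}})\le\beta\int\min(1,e^{-y})\,e^{y/2}\,dy=4\beta .$$
These terms total at most $4\lambda$.

For $i\in I$ and $a\notin\varphi_i$, the conditional law of $y_{i,a}$ is $\mathcal N((L^2+y_i)/2,\,3L^2/2)$. Since $\min(1,e^{-y})\le e^{-y/3}$, the corresponding term is at most $e^{-L^2/12-y_i/6}$. These terms total $O(qe^{-L^2/12})=O((q^2L/M)^{1/3})=o(1)$. ∎

Now take $R$ independent copies of all these Gaussians, where $\lambda\le Rq^M\mu\le2\lambda$. Such an integer exists because $q^M\mu\to0$, and $R=2^{O(M\log M)}$. From here on, vertices, faces and variables range over all copies. Define three events:

- $E_0$: every variable is quiet.
- $I_\varphi$: $A_\varphi$ holds, and $S_v\le-2$ for every $v\notin\varphi$.
- $I'_\varphi$: $A_\varphi$ holds, and every variable not read by $\varphi$ is quiet.

Every vertex carries a variable, so $I'_\varphi\subseteq I_\varphi\subseteq A_\varphi$. The events $I_\varphi$ for $K$-faces $\varphi$ are disjoint, and they are equally likely by symmetry. Let $p$ be the probability of their union.

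There are $Rq^M\binom MK(\frac{q-1}2)^K$ faces of dimension $K$. By Lemma 3.2 we can fix $\lambda$ so small that, for large $M$,
$$\Pr[E_0]\ge0.99,\qquad\Pr[I'_\varphi]\ge(1-\eta/2)\Pr[A_\varphi],\qquad p\ge p_0,\tag{3}$$
where $p_0=\Omega(\lambda^{K+1})$ is a positive constant.

### 3.2 Encoding Assignments by Convex Sets

Let $\nu$ be the number of variables read by a constraint, and let $N_0=B(3\cdot2^K)^2$. Choose an integer $\theta\ge3$ such that $\delta=\Pr[\xi_j\ge\theta]$ satisfies $2\delta N_0\le1$. Regard Boolean values as signs, and define two more events:

- $E_+$: for some $\varphi$, the event $I_\varphi$ holds, every $j$ read by $\varphi$ has $|\xi_j|\ge\theta$, and the signs of these $\xi_j$ satisfy the constraint of $\varphi$.
- $E_-$: for some $j$, the event $A_{\omega(j)}$ holds and $|\xi_j|<1$.

The events $E_0,E_+,E_-$ are disjoint. In particular, on $I_\varphi$ the event $A_{\omega(j)}$ holds only for variables read by $\varphi$. Put
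$$\psi=\mathbf 1_{E_0}+\mathbf 1_{E_+}-\mathbf 1_{E_-}.$$

**Lemma 3.3.** If $(s_j)$ is a satisfying assignment, used in every copy, then $g^*=\{S_j-s_j\xi_j\le-2\text{ for all }j\}$ satisfies
$$\mathbb E[\psi\mathbf 1_{g^*}]\ge\Pr[E_0]+(1-\eta/2)\delta^\nu p .$$

*Proof.* The set $g^*$ contains $E_0$ and misses $E_-$. Suppose $I'_\varphi$ holds and $s_j\xi_j\ge\theta$ for every $j$ read by $\varphi$. Then the point lies in $g^*\cap E_+$. This event has probability $\delta^\nu\Pr[I'_\varphi]$ by independence. Sum over $\varphi$ and use (3). ∎

**Lemma 3.4.** If the gap is at least $\eta$, every convex set $g$ in the space of $(z,\xi)$ satisfies
$$\mathbb E[\psi\mathbf 1_g]\le\Pr[E_0]+(1-\eta)\delta^\nu p .$$

*Proof.* The set $T=\{\sum_v\max(0,S_v+2)\le3\cdot2^K\}$ is convex and contains every $I_\varphi$. On $T$, at most $3\cdot2^K$ vertices have $S_v\ge-1$. So each point lies in at most $N_0$ of the convex sets $g_j=g\cap T\cap A_{\omega(j)}$.

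By Fact 2.4, $h_j(x)=\Pr[g_j\mid\xi_j=x]$ is log-concave. Choose a sign $s_j$ such that
$$\sup_{s_jx\le-\theta}h_j(x)\le\sup_{s_jx\ge\theta}h_j(x).$$
By log-concavity, $h_j$ is at least the left side throughout $(-1,1)$. Since $\Pr[|\xi_j|<1]>1/2$,
$$\sum_j\Pr[g_j,\ s_j\xi_j\le-\theta]\le2\delta\sum_j\Pr[g_j,\ |\xi_j|<1]\le2\delta N_0\Pr[g\cap E_-]\le\Pr[g\cap E_-].$$

Take a point of $g\cap E_+$ that lies in none of the events on the left. It lies in some $I_\varphi$ and has $s_j\xi_j\ge\theta$ for all $j$ read by $\varphi$. Hence $(s_j)$ satisfies the constraint of $\varphi$. In each copy, $(s_j)$ satisfies at most a $1-\eta$ fraction of the constraints. So these points have probability at most $(1-\eta)\delta^\nu p$, and
$$\Pr[g\cap E_+]-\Pr[g\cap E_-]\le(1-\eta)\delta^\nu p .\qquad∎$$

*Proof of Theorem 3.1.* Add independent standard Gaussians $\zeta_1,\zeta_2$, and define
$$c=\begin{cases}-1&\text{if }|\zeta_1|>r,\\ \psi&\text{if }|\zeta_1|\le r\text{ and }\psi\ne0,\\ (-1)^{\lfloor M\zeta_2\rfloor}&\text{otherwise.}\end{cases}$$
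The Gaussian integral of $(-1)^{\lfloor M\zeta_2\rfloor}$ over any interval is $O(1/M)$. So the third case contributes $O(1/M)$ to $\mathbb E[c\mathbf 1_g]$ for every convex $g$.

Let $w=\Pr[|\zeta_1|\le r]$. We estimate $\mathbb E\psi\in[0.98,1]$ by sampling and choose a rational $r$ with $w(1+\mathbb E\psi)=1+O(1/M)$. Then $|\mathbb Ec|=O(1/M)$ and $w\in[0.49,0.51]$.

Let $n_0$ be the total number of variables. The features are all coordinates of $z,\xi,\zeta_1,\zeta_2$, together with
$$X_{j,s}=S_j+t-s\,\xi_j+\frac{\zeta_{j,s}}{Mn_0}\qquad(s=\pm1),$$
where the $\zeta_{j,s}$ are fresh standard Gaussians. The feature vector is an invertible rational linear image of a standard Gaussian vector. Thus its covariance $\Sigma$ is rational and positive definite, and convex sets correspond to convex sets.

Suppose the gap is $0$. Let $g$ be the conjunction of $|\zeta_1|\le r$ and $X_{j,s_j}\le t-2$ for all $j$. Each $\xi_j$ has bounded density, so $g$ differs from $g^*\cap\{|\zeta_1|\le r\}$ with probability $O(1/M)$. Lemma 3.3 gives
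$$\mathbb E[c\mathbf 1_g]\ge w\big(\Pr[E_0]+(1-\eta/2)\delta^\nu p\big)-O(1/M).$$

Suppose instead that the gap is at least $\eta$, and let $g$ be convex. Fixing all the $\zeta$ coordinates and applying Lemma 3.4 gives
$$\mathbb E[c\mathbf 1_g]\le w\big(\Pr[E_0]+(1-\eta)\delta^\nu p\big)+O(1/M).$$
For the other sign, fix all coordinates except $\zeta_1$, and suppose $\psi=1$. The section of $g$ is an interval, so it either misses one of the two tails $\{\pm\zeta_1>r\}$ or contains $[-r,r]$. Its contribution to $-\mathbb E[c\mathbf 1_g]$ is at most $\max((1-w)/2,\,1-2w)\le0.26$. Since $\Pr[\psi\ne1]\le0.01$, we get $-\mathbb E[c\mathbf 1_g]\le0.27$.

Finally, let $a$ be a sampling estimate, accurate to $O(1/M)$, of $w(\Pr[E_0]+(1-3\eta/4)\delta^\nu p)$. Both claims hold with $\epsilon_0=\eta\delta^\nu p_0/10$. ∎

## 4 A PCP THEOREM ON THE HAMMING GRAPH

**Theorem 4.1.** There are constants $K,B$ and $\eta>0$, and a polynomial-time algorithm that maps a 3CNF formula of size $n$ to a $(K,B)$-Hamming system on $[q]^M$. Here $M=\Theta(\log n/\log\log n)$ and $2\le q\le M^{1/3}$. The gap is $0$ if the formula is satisfiable and at least $\eta$ otherwise.

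Throughout the section $n$ is large, $q=\Theta((\log n)^{1/4})$ is a power of two, and $m_0=\log n/\log q$. We start with long labels, shorten them twice, and then replace them by constantly many bits.

**Definition 4.2 (Network).** An *$(m,\ell)$-network* gives each $x\in[q]^m$ a circuit $V_x$ with at most $\ell$ NAND gates. Its input is $\sigma=(\sigma_1,\dots,\sigma_m)$, with blocks $\sigma_j\in\{0,1\}^\ell$. A labeling gives each $x$ either an input accepted by $V_x$ or the symbol $\bot$. An edge in direction $j$ is satisfied if neither label is $\bot$ and their $j$-th blocks agree. The *gap* is the least fraction of unsatisfied edges.

### 4.1 Gluing Local Polynomials

We cannot force a proof to be close to a single polynomial. Instead we attach a polynomial to almost every point, in such a way that few polynomials occur on each line.

Let $\mathbb F$ be a field with $f$ elements, and let $W$ be a vector space over $\mathbb F$. For $I\subseteq[s]$, the *$I$-subspace* through $y\in\mathbb F^s$ consists of the points that agree with $y$ outside $I$. We speak of $a$-lines and $(a,b)$-planes accordingly.

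A *family on $I$* assigns to each $y$ in some subset of $\mathbb F^s$ a polynomial $P_y$ in $(Y_a)_{a\in I}$ with coefficients in $W$. We view $P_y$ as a function on the $I$-subspace through $y$. Its *restriction* to $I'\subseteq I$ substitutes $Y_a=y_a$ for $a\in I\setminus I'$. The family has *degree $D$* if each variable has degree at most $D$.

The family is *$\Lambda$-stable in direction $a$* if it takes at most $\Lambda$ values on each $a$-line. It is *$\Lambda$-stable* if this holds for all $a\in I$. Restrictions preserve stability, and a difference of two $\Lambda$-stable families is $\Lambda^2$-stable.

**Lemma 4.3.** Consider a family of degree $D$.

1. If it is $\Lambda$-stable in direction $a$, at most a $\Lambda D/f$ fraction of $y\in\mathbb F^s$ have $P_y\ne0$ and $P_y|_{Y_a=y_a}=0$.
2. If it is $\Lambda$-stable, at most an $s\Lambda D/f$ fraction have $P_y\ne0$ and $P_y(y)=0$.

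*Proof.* A nonzero polynomial becomes zero for at most $D$ values of $Y_a$, which gives part 1. For part 2, substitute the coordinates one at a time and apply part 1 to each restriction. ∎

**Lemma 4.4 (Gluing).** Let $\rho\ge D+1$, $f\ge\rho^{20}$ and $\Lambda=\rho^4$. Suppose each $y\in\mathbb F^s$ has a set $J(y)\subseteq[s]$ and a value $u(y)\in W$. Suppose each pair $I\subseteq[s]$ has a $\rho$-stable family $P_{y,I}$ of degree $D$, defined when $I\subseteq J(y)$, with $P_{y,I}(y)=u(y)$.

Then, after deleting a $2^{O(s)}/\rho$ fraction of the points, we can define $P_{y,I}$ for all $I\subseteq J(y)$ with $|I|\ge2$, keeping the given polynomials. Each family is $\Lambda$-stable of degree $D$, and $P_{y,I}$ restricts to $P_{y,I'}$ whenever $I'\subseteq I$ and $|I'|\ge2$.

*Proof.* By induction on $|I|$, we build families with $P_{y,I}(y)=u(y)$ that take at most $\Lambda$ values on every $(a,b)$-*plane* with $a,b\in I$.

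*Base case.* Let $I=\{a,b\}$. In each $(a,b)$-plane, group the points into classes by the value of $P_{y,I}$. Whenever a class meets an $a$-line or $b$-line in fewer than $f/\rho^2$ points, delete those points, and repeat. There are at most $2f\rho$ nonempty intersections of a class with a line, so at most $2f^2/\rho$ points are deleted. Each remaining class has at least $f^2/\rho^4$ points. Thus at most $\Lambda$ classes remain.

*Inductive step.* Let $|I|\ge3$. Fix distinct $a,b\in I$, and choose a third element $e\in I$. Work inside one $\{a,b,e\}$-subspace.

An *$a$-sheet* is a position $\alpha\in\mathbb F$ together with a value $A$ that $P_{y,I-a}$ takes on the plane $y_a=\alpha$. Define $b$-sheets and $e$-sheets likewise. There are at most $\Lambda$ sheets of each kind at each position. Sheets $(\alpha,A)$ and $(\beta,B)$ of kinds $a$ and $b$ are *compatible* if $A|_{Y_b=\beta}=B|_{Y_a=\alpha}$, and similarly for the other pairs of kinds.

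Every point with $I\subseteq J(y)$ has one sheet of each kind. The restrictions of $P_{y,I-a}$ and $P_{y,I-b}$ to $I-a-b$ are $\Lambda$-stable and agree at $y$. So by Lemma 4.3(2) we may delete the points whose three sheets are not pairwise compatible.

Call a triple $(A,B,C)$ of sheets of kinds $a,b,e$ *open* if $C$ is compatible with $A$ and $B$ but $A$ and $B$ are incompatible. Then the nonzero polynomial $A|_{Y_b=\beta}-B|_{Y_a=\alpha}$ vanishes when $Y_e$ is set to the position of $C$. Hence there are at most $(\Lambda f)^2D\Lambda$ open triples.

Call an $e$-sheet $C$ *heavy* if it has compatible $a$-sheets at $f/(\rho\Lambda)$ or more positions. At most $\Lambda f\cdot\frac f{\rho\Lambda}\cdot f=f^3/\rho$ points have an $e$-sheet that is not heavy. Delete them.

For heavy $C$, fix one compatible $a$-sheet at each such position, and choose $D+1$ of these uniformly at random. Let $P_C$ be their interpolant of degree $D$ in $Y_a$. If $(\beta,B)$ is compatible with all the chosen sheets, then $P_C|_{Y_b=\beta}=B$. So the expected number of compatible pairs $(B,C)$, with $C$ heavy, for which this identity fails is at most
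$$(\Lambda f)^2D\Lambda\cdot\frac{(D+1)\rho\Lambda}f\le\rho^{19}f .$$
Each pair belongs to at most $f$ points. Fix choices that meet this bound and delete the affected points, of which there are at most $f^3/\rho$.

Do this in every $\{a,b,e\}$-subspace, and set $P^{ab}_y=P_C$, where $C$ is the $e$-sheet of $y$. This family takes at most $\Lambda$ values on each $(a,b)$-plane and restricts to $P_{y,I-b}$.

For fixed $b$, the difference $P^{ab}-P^{a'b}$ is $\Lambda^2$-stable in direction $b$ and vanishes at $Y_b=y_b$. After deletions by Lemma 4.3(1), the family $P^{ab}=P^b$ does not depend on $a$. Each $P^b$ is then $\Lambda$-stable in every direction of $I$ and has value $u(y)$ at $y$. After deletions by Lemma 4.3(2), all the $P^b$ coincide. Their common value is $P_{y,I}$, which completes the induction.

Applying Lemma 4.3(2) once more for each $I'\subseteq I$ makes the restrictions consistent. In total there are $2^{O(s)}$ rounds of deletion, and each removes an $O(s/\rho)$ fraction of the points. ∎

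### 4.2 Shortening the Labels

**Lemma 4.5.** Let $m=\Theta(m_0)$, $k=\Theta(\sqrt{\log n})$, $2\le h\le2^{O(\sqrt{\log n})}$ and $h^k\ge\ell$. In time $\mathrm{poly}(n)$, an $(m,\ell)$-network can be turned into an $(m',\ell')$-network with $m'=\Theta(m_0)$ and $\ell'=\mathrm{poly}(h,\log n)$. Gap $0$ is preserved, and so is gap $\Omega(1)$.

*Proof.* Put $s=8k$ and $D=4kh$. Take a field of size $f=q^b$ with $\log f=\Theta(\sqrt{\log n})$, and identify it with $[q]^b$. Choose the implied constant so large that $\rho=f^{1/20}\ge D+1$ and the deleted fraction in Lemma 4.4 is $o(1)$. Fix $H\subseteq\mathbb F$ of size $h$, and let $Z_H(T)=\prod_{\alpha\in H}(T-\alpha)$.

Let $\Gamma$ be a $k\times4k$ Vandermonde matrix in which any $k$ columns are independent. Split $y\in\mathbb F^s$ into halves $(y',y'')$, and put $t(y)=(\Gamma y',\Gamma y'')$. This redundancy lets us decode even when some coordinates are frozen.

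*Arithmetization.* Identify $[\ell]$ with a subset of $H^k$. Record a computation of $V_x$ as a function $w:H^k\to\mathbb F^{m+3}$. Component $j\le m$ holds $\sigma_j$, padded with zeros. The last three components hold the two inputs and the output of each gate.

The requirement that $w$ record an accepting Boolean computation is a set of quadratic equations. Each equation involves $\alpha'=w(t')$ and $\alpha''=w(t'')$ for one pair $(t',t'')$. For each pair, list its equations, adding $\alpha'=\alpha''$ when $t'=t''$. After taking a basis and padding with zeros, every list has the same length $r=O(m^2)$. Interpolating their coefficients over $H^{2k}$ gives polynomials $E_{x,i}(t,\alpha',\alpha'')$ for $i\in[r]$. They have degree less than $h$ in each coordinate of $t$.

Let $W$ be the space of tuples $u=(\alpha',\alpha'',(R_{i,l})_{i\le r,\,l\le2k})$. Consider the equations
$$E_{x,i}(t(y),\alpha',\alpha'')=\sum_{l=1}^{2k}Z_H(t_l(y))\,R_{i,l}\qquad(i\in[r]).\tag{4}$$

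*The new network.* Its vertices are the pairs $(x,y)\in[q]^m\times\mathbb F^s$, so $m'=m+sb=\Theta(m_0)$. A label consists of $u\in W$ and a $W$-valued polynomial $P_I$ of degree $D$ for each pair $I\subseteq[s]$. The circuit at $(x,y)$ checks that:

- $P_I(y)=u$ for every $I$;
- $u$ satisfies (4);
- the $\alpha'$-components of each $P_I$ involve only variables of the first half, and the $\alpha''$-components only variables of the second.

The block for an old direction $j\le m$ is $\alpha'_j$. The block for each of the $b$ directions that encode $y_a$ is the *$a$-star* $(P_I)_{I\ni a}$. The circuit also checks that data repeated in several blocks agree and that all padding is zero. Its size and the block lengths are $\mathrm{poly}(h,\log n)$.

*Completeness.* Take a labeling that satisfies all old edges. At $x$, extend $w$ to a polynomial $\hat w$ of individual degree less than $h$. The polynomial $E_{x,i}(t,\hat w(t'),\hat w(t''))$ has total degree at most $D$ and vanishes on $H^{2k}$. Successive division by the $Z_H(t_l)$ writes it in the form (4), with quotients of total degree at most $D$.

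Substituting $t=t(y)$ gives a polynomial map $\mathbb F^s\to W$. Label $(x,y)$ with its value at $y$ and its restrictions to the planes through $y$. The $a$-star is constant on each $a$-line, and $\hat w_j$ depends only on $\sigma_j$. So all edges are satisfied.

*Soundness.* Suppose a new labeling leaves an $\epsilon$ fraction of the edges unsatisfied. The fraction is then $O(\epsilon)$ among old directions and among new directions.

Call $a\in[s]$ *good* at $(x,y)$ if the label is not $\bot$ and its $a$-star is shared by at least $f/\rho$ points of the $a$-line. Color each $a$-line by stars, giving each $\bot$ its own color. Bichromatic edges are unsatisfied. At a point where $a$ is not good, the color has frequency below $f^{-1/20}$. By Fact 2.6 and Markov's inequality, only an $O(\epsilon)$ fraction of the triples $(x,y,a)$ are not good.

Let $J_x(y)$ be the set of good indices. Call $(x,y)$ *rich* if $J_x(y)$ misses at most $k$ indices. All but an $O(\epsilon)$ fraction of the vertices are rich.

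For fixed $x$, the pair polynomials indexed by good pairs form $\rho$-stable families. Lemma 4.4 supplies polynomials $P^x_{y,I}$ for all but an $o(1)$ fraction of $y$. Deleting another $o(1)$ fraction ensures two further properties for every $I$.

- *Equation (4) holds identically for $P^x_{y,I}$.* The difference of its two sides is a $\Lambda$-stable family of degree $3D$ that vanishes at $y$, so Lemma 4.3(2) applies.
- *The $\alpha'$-part $P'$ of $P^x_{y,I}$ involves only the first half, and the $\alpha''$-part only the second.* For $a\in I$ in the second half, $P'-P'|_{Y_a=0}$ is $\Lambda$-stable. It vanishes at $y$, because $P^x_{y,I}$ restricts to the pair polynomials in the label. Lemma 4.3(2) applies again, and the other half is symmetric.

Let $(x,y)$ be rich and not deleted, and take $I=J_x(y)$. Each half has at least $k$ free coordinates, so $t$ maps the $I$-subspace onto $\mathbb F^{2k}$. The right side of (4) vanishes at points with $t\in H^{2k}$. The equations for $t'=t''$ show that $\alpha'$ and $\alpha''$ define one function $w$ on $H^k$, whichever preimages are used. The remaining equations show that $w$ records an accepting computation. Let $\sigma(x,y)$ be its input. At all other vertices put $\sigma(x,y)=\bot$.

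Consider an old edge $\{x,\tilde x\}$ in direction $j$. For each $I$, the difference of the $\alpha'_j$-components of $P^x_{y,I}$ and $P^{\tilde x}_{y,I}$ is $\Lambda^2$-stable. By Lemma 4.3(2), outside an $o(1)$ fraction of $y$, each of these differences that vanishes at $y$ vanishes identically.

Take such a $y$ for which both endpoints are decoded and the edge between $(x,y)$ and $(\tilde x,y)$ is satisfied. The set $I=J_x(y)\cap J_{\tilde x}(y)$ has at least $2k$ indices in the first half. So the two decoded functions $w_j$ agree on $H^k$, and $\sigma_j(x,y)=\sigma_j(\tilde x,y)$.

On average over $y$, the labeling $\sigma(\cdot,y)$ therefore leaves an $O(\epsilon)+o(1)$ fraction of the old edges unsatisfied. If the old gap is $\Omega(1)$, then $\epsilon=\Omega(1)$. ∎

### 4.3 Constantly Many Bits per Face

Now fix a network with $m=\Theta(m_0)$ and $\ell\le m^{O(1)}$, and orient its edges. We first put assignment testers in a regular form. The *tracks* of a word $z\in(\mathbb F_2^r)^N$ are its $r$ binary component words.

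**Lemma 4.6.** There are constants $k,r,\Delta$ and $\delta_0,\delta_1>0$ with the following property. For $N=m^k$, there is a code $\mathrm{Enc}:\{0,1\}^{m\ell}\to\mathbb F_2^N$ of relative distance at least $\delta_0$. For each edge $e$, we can efficiently find permutations $\pi_1,\dots,\pi_\Delta$ of $[N]$ and constraints $C_i(z_{\pi_1(i)},\dots,z_{\pi_\Delta(i)})$, $i\in[N]$, on $z\in(\mathbb F_2^r)^N$ such that:

1. if labels $\sigma,\tilde\sigma$ satisfy $e$, some $z$ with first tracks $\mathrm{Enc}(\sigma),\mathrm{Enc}(\tilde\sigma)$ satisfies every $C_i$;
2. if $z$ violates at most $\delta_1N$ constraints, its first two tracks are within relative distance $\delta_0/3$ of the encodings of labels that satisfy $e$.

*Proof.* Take an explicit binary linear code of polynomial length and constant relative distance $2\delta_0$. Apply Fact 2.5, with proximity $\delta_0/100$, to the circuit that accepts the encodings of pairs satisfying $e$. Choose $k$ so that $N$ exceeds both the code length and the number of tester constraints.

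Repeat the codewords cyclically to length $N$, which defines $\mathrm{Enc}$. Repeat the constraint list cyclically to length $N$. These repetitions change all fractions by a factor of at most two. Add $2N$ equalities that tie the first two tracks to the corresponding input bits of the tester.

Next replace each tester variable by one copy per occurrence. Join the copies by equalities along a bounded-degree graph of edge expansion at least one [19]. Replacing the copies by their majority gives an assignment to the previous system with no more violations. For small $\delta_1$, Fact 2.5 then gives the conclusion of part 2.

There are now $O(N)$ variables and constraints, and each variable occurs $O(1)$ times. Pack the copies into further tracks, and pack the constraints into $N$ groups of bounded size, decreasing $\delta_1$ by a constant factor. The incidence graph of groups and positions is bipartite, has bounded degree, and has $N$ vertices on each side. It is therefore covered by $O(1)$ perfect matchings, which are the permutations. ∎

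The permutations are arbitrary, so a small random face almost never sees the symbols of one constraint together. We move the symbols by storing them as discrete derivatives and using the fact that mixed derivatives commute.

**Lemma 4.7.** For some constants $K,B$, the network can be turned in time $\mathrm{poly}(n)$ into a $(K,B)$-Hamming system on $[q]^M$ with $M=\Theta(m)$. Gap $0$ is preserved, and so is gap $\Omega(1)$.

*Proof.* Put $M=(2k+1)m$ and $K=k+1$. Write vertices as $(x,p)$, where $x\in[q]^m$ and $p$ has $2k$ groups of $m$ coordinates. Let $u,v\in\mathbb F_2^{k\times m}$ be the parities of the symbols in the first $k$ and last $k$ groups. Identify $[N]$ with $[m]^k$, and write
$$u^i=\prod_{a=1}^ku_{a,i_a},\qquad v^i=\prod_{a=1}^kv_{a,i_a}.$$

A face in the $p$-coordinates is *proper* if each of its two-element factors has one odd and one even symbol. A *$u$-face of index $i$* is a proper $k$-face in the directions of the variables of $u^i$. Define $v$-faces likewise. For a function $F$ of $p$, let $\partial F$ be its sum over the vertices of the face under discussion.

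*Variables.* The vertex $(x,p)$ holds a bit $F_x(p)$. For a network edge $e=(x,\tilde x)$, the edge $e\times\{p\}$ holds $r-2$ further bits. Together with $F_x(p)$ and $F_{\tilde x}(p)$, these form a symbol $F_e(p)\in\mathbb F_2^r$. The same edge holds symbols $G_{e,l}(p),H_{e,l}(p)\in\mathbb F_2^r$ for $l\in[\Delta]$. All other variables are unused.

*Tests.* Each test lives on the product of an edge $e$ with a proper face.

- **(T1)** Along a proper edge in a $v$-group, $F_e$ is constant. Along a proper edge in a $u$-group, every $G_{e,l}$ is constant.
- **(T2)** On a $u$-face of index $j$, we have $\partial H_{e,l}=v^{\pi_l^{-1}(j)}\,\partial F_e$ for every $l$.
- **(T3)** On a $v$-face of index $i$, we have $\partial H_{e,l}=u^{\pi_l(i)}\,\partial G_{e,l}$ for every $l$, and $C_i(\partial G_{e,1},\dots,\partial G_{e,\Delta})$ holds.

The constraint of a $K$-face requires all tests on its subfaces to pass.

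*Completeness.* Let $F_x=\sum_i\mathrm{Enc}(\sigma(x))_i\,u^i$. For each $e$, take $z$ from Lemma 4.6(1) and put
$$F_e=\sum_iz_i\,u^i,\qquad G_{e,l}=\sum_iz_{\pi_l(i)}\,v^i,\qquad H_{e,l}=\sum_iz_{\pi_l(i)}\,u^{\pi_l(i)}v^i .$$
On a $u$-face of index $j$, the sum $\partial u^i$ is $1$ if $i=j$ and $0$ otherwise. The same holds for $v$. So all tests pass.

*Soundness.* Suppose an assignment violates an $\epsilon$ fraction of the constraints. Count (T1) as one type of test for each group. Each type occupies a constant fraction of the faces of its dimension, and a random subface of a random $K$-face is uniform. So each type fails on an $O(\epsilon)$ fraction of its faces.

In every $p$-coordinate choose a uniform symbol, forming a point $o$. Also choose in each coordinate a uniform symbol of the opposite parity. These choices define a Boolean cube $Q$ through $o$. Let $z^x_j$ and $z^e_j$ be $\partial F_x$ and $\partial F_e$ on the $u$-face of $Q$ through $o$ with index $j$. The first two tracks of $z^e$ are $z^x$ and $z^{\tilde x}$.

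Fix $e$ and $i$. For each $l$, let $Q_l$ be the $2k$-dimensional subcube of $Q$ through $o$ in the directions of $u^{\pi_l(i)}v^i$. Suppose all tests inside the sets $e\times Q_l$ pass. We sum $H_{e,l}$ over $Q_l$ in two ways.

- Split $Q_l$ into $u$-faces. Exactly one has $v^i=1$. By (T2) and (T1), the sum is $z^e_{\pi_l(i)}$.
- Split $Q_l$ into $v$-faces. Exactly one has $u^{\pi_l(i)}=1$. By (T3) and (T1), the sum is $\partial G_{e,l}$ on the $v$-face of index $i$ through $o$.

Test (T3) on that last face now shows that $z^e$ satisfies $C_i$.

This argument uses $O(1)$ tests. When $e$, $i$, $o$ and $Q$ are random, each of them is uniform within its type. So $z^e$ violates $C_i$ with probability $O(\epsilon)$. For some choice of $o$ and $Q$, all but an $O(\epsilon)$ fraction of the edges therefore meet the hypothesis of Lemma 4.6(2).

Label $x$ with the accepted input whose encoding is within $\delta_0/3$ of $z^x$, or with $\bot$ if there is none. Such an input is unique, so this labeling satisfies all those edges. If the network has gap $\Omega(1)$, then $\epsilon=\Omega(1)$. ∎

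*Proof of Theorem 4.1.* Start with the $(\lceil m_0\rceil,O(n))$-network in which every $V_x$ checks that $\sigma_1$ satisfies the formula. Its gap is $0$ or $1$.

Apply Lemma 4.5 with $h=2^{\lceil\sqrt{\log n}\rceil}$, which gives $\ell=2^{O(\sqrt{\log n})}$. Apply it again with $h=2$, which gives $\ell=\mathrm{polylog}(n)=m^{O(1)}$. In both cases a suitable $k=\Theta(\sqrt{\log n})$ has $h^k\ge\ell$.

Finish with Lemma 4.7. The resulting dimension is $M=\Theta(m_0)$, and $q\le M^{1/3}$ for large $n$. ∎

## 5 THE HARDNESS OF AUDITING CONJUNCTIONS

**Theorem 5.1.** There are an absolute constant $\epsilon>0$ and a randomized polynomial-time algorithm that maps a 3CNF formula to $(\Sigma,c,\gamma)$. With probability at least $0.99$, the following holds under $\mathcal N(0,\Sigma)$.

1. If the formula is satisfiable, some conjunction $g$ has $\mathrm{unf}(c,g)\ge\gamma+\epsilon$.
2. Otherwise, every convex set $g$ has $\mathrm{unf}(c,g)\le\gamma-\epsilon$.

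*Proof.* Compose Theorems 4.1 and 3.1. The running time is $2^{O(M\log M)}=\mathrm{poly}(n)$. Since $\mathbb Ec=o(1)$, Definition 2.1 gives $\mathrm{unf}(c,g)=\frac12|\mathbb E[c\mathbf 1_g]|+o(1)$. Take $\gamma=a/2$ and $\epsilon=\epsilon_0/3$. ∎

**Corollary 5.2 (additive form).** Let $\mathcal G$ be any class of convex sets that contains the conjunctions. Unless NP ⊆ BPP, no polynomial-time algorithm performs either of the following tasks for all Gaussian distributions:

- estimate $\sup_{g\in\mathcal G}\mathrm{unf}(c,g)$ to within $\epsilon/2$;
- output a convex set, with an efficient membership test, whose unfairness is at least that of every conjunction minus $\epsilon$.

Under randomized ETH, both tasks need time $2^{d^{\Omega(1)}}$.

*Proof.* The first task separates the two cases of Theorem 5.1. So does the second, once we estimate the unfairness of its output by sampling. The ETH bound follows from $d\le n^{O(1)}$. ∎

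**Corollary 5.3 (multiplicative form).** There are $\kappa,\gamma_0>0$ such that the following holds for every constant $\gamma\in(0,\gamma_0)$. Unless NP ⊆ BPP, conjunctions have no polynomial-time $(\gamma,\gamma^{1+\kappa})$-auditor under Gaussian data.

*Proof.* Take $(\Sigma,c,a)$ from Theorems 4.1 and 3.1, and put $\alpha=a+\epsilon_0\in[0.4,0.6]$. Choose $\kappa>0$ with $0.4^{2\kappa}\ge1-2\epsilon_0$. Then $a-\epsilon_0\le\alpha^{1+2\kappa}$. Let $k$ be the largest integer with $\alpha^k\ge3\gamma$, so that $\alpha^k\le8\gamma$.

Use $k$ independent copies of the features, with the classifier $\prod_{i=1}^kc(x^{(i)})$. Its mean is $o(1)$. A conjunction on the copies is a product of $k$ conjunctions, so its correlation with this classifier is the product of their correlations with $c$.

In the satisfiable case, some conjunction has unfairness at least $\alpha^k/2-o(1)\ge\gamma$. Otherwise, every conjunction has unfairness at most $(8\gamma)^{1+2\kappa}/2+o(1)$. This is less than $\gamma^{1+\kappa}$ when $\gamma_0$ is small. ∎

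**Corollary 5.4 (proper learning is hard).** Let $\mathrm{opt}_k$ be the least error of an intersection of $k$ halfspaces on labeled data with marginal $\mathcal N(0,I_d)$. Unless NP ⊆ BPP, no $\mathrm{poly}(d,k)$-time algorithm outputs an intersection of any number of halfspaces with error at most $\mathrm{opt}_k+\epsilon$. This holds even with membership queries. Under randomized ETH, the task needs time $2^{k^{\Omega(1)}}$ for $k=2d$.

*Proof.* View the instance in the standard Gaussian coordinates from the proof of Theorem 3.1. A conjunction becomes an intersection of at most $2d$ halfspaces. The hypothesis that is positive exactly on $g$ has error $(1+\mathbb Ec)/2-\mathbb E[c\mathbf 1_g]$.

In the satisfiable case, the learner's output has error at most $\frac12-a-\epsilon_0+\epsilon+o(1)$. Otherwise, every convex set has error at least $\frac12-a+\epsilon_0-o(1)$. Sampling distinguishes the two cases. ∎

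**Remark 5.5.** The same instances can be agnostically learned improperly, to any fixed accuracy, in time $d^{O(\log d)}$ [6]. Under randomized ETH, auditing conjunctions under Gaussian data therefore has no polynomial-time reduction to improper agnostic learning of conjunctions under Gaussian data at fixed accuracy. This is so even for non-constructive auditing.

## 6 FUTURE WORK

In Corollary 5.3 the ratio between the two unfairness levels grows only as $\gamma$ decreases. We do not know whether one fixed $\gamma$ is hard to distinguish from every constant $\gamma'>0$. The constant $\epsilon$ in Theorem 5.1 is also very small, and we have not tried to optimize it.

Our covariance matrices are poorly conditioned. It would be useful to find the weakest limit on correlations under which conjunctions have a PTAS. Theorem 5.1 shows that Gaussianity or log-concavity alone is not enough.
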